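# The Minimum Sampling Cost of Variance Reduction with $K$ Snapshots in Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a $\mu$-strongly convex average of $N$ convex functions, where function $i$ is $L_i$-smooth and each of its gradients costs $c_i$. As in the cost model of SVRG with arbitrary sampling (SVRG-AS), a method receives $K$ full gradients (snapshots) for free and pays for every sampled gradient. We bound the smallest expected cost at which a randomized method can reduce the error by a factor $\epsilon\le10^{-6}$ in every dimension. Suppose that the mean condition number $\kappa$ is at least 2 and that the network exceeds an explicit size. Then our upper and lower bounds are the same explicit function of the costs, evaluated at arguments that differ by an absolute constant factor. For unit costs and small $\epsilon^{1/K}$, the minimum is $\Theta(K\kappa\epsilon^{-1/K})$, whereas the guarantee of SVRG-AS requires order $K\kappa\epsilon^{-2/K}$. The rule that attains our bound never samples the most expensive workers. It samples a middle group in proportion to $L_i/\sqrt{c_i}$ and the rest in proportion to $L_i$. For identical workers, we also remove the condition on the network size.

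## 1. Introduction

Suppose that a master node and $N$ workers must solve

$$\min_{w\in\mathbb R^d} f(w)=\frac1N\sum_{i\in[N]}f_i(w),\tag{1}$$

where worker $i$ holds a convex $L_i$-smooth function $f_i$, and $f$ is $\mu$-strongly convex. The stochastic variance reduced gradient (SVRG) method (Johnson & Zhang, 2013) runs in epochs. An epoch begins with a full gradient, called a snapshot, and continues with gradients from randomly sampled workers.

The manuscript *Cost-efficient SVRG with Arbitrary Sampling* (Anonymous, n.d.) puts a price $c_i$ on a gradient from worker $i$. It designs the sampling probabilities $p_i$ of an inner loop of length at most $T$, with objective $T\sum_ic_ip_i$ per epoch. Snapshots do not enter this objective, and its design for a target accuracy fixes their number $K$.

Write $q_i=L_i/(N\mu)$ and $\kappa=\sum_iq_i$. With step size $\alpha$ and $L=\max_iL_i/(Np_i)$, the contraction certified there for one epoch is

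$$\frac{1/(\mu T\alpha)+2L\alpha}{1-2L\alpha}\ \ge\ \sqrt{\frac{8L}{\mu T}}.$$

To certify a reduction by $\epsilon$ in $K$ identical epochs, that analysis therefore needs

$$KT\sum_ic_ip_i\ \ge\ 8K\epsilon^{-2/K}\sum_ic_iq_i .\tag{2}$$

In this paper, we ask how far (2) can be lowered by any method with the same $K$ snapshots. We define an explicit decreasing function $\beta$ of the costs and weights, and set $\vartheta=(\epsilon^{-1/(2K)}-1)^{-2}$. For $\kappa\ge2$ and $\epsilon\le10^{-6}$, we prove

$$K\beta(C\vartheta)\ \le\ \text{minimum cost}\ \le\ K\beta(\vartheta/C)$$

with an absolute constant $C$. The upper bound holds in every network. The lower bound holds for all adaptive randomized methods in sufficiently high dimension, provided that $N\ge \frac{\max_iL_i}{\mu\vartheta}\ln(e+1/\vartheta)$. Both bounds use the same $K$. This matters because $K$ appears in the exponent of $\epsilon$.

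In such networks, both factors of (2) can be improved. The exponent $2/K$ can be lowered to $1/K$, and no further. The sum $\sum_ic_iq_i$ can be replaced by a quantity that may be arbitrarily smaller. In particular, when $\epsilon^{1/K}$ is small, stragglers can be left out of the inner loop if their total weight is below a threshold of order $\epsilon^{1/(2K)}$. Above that threshold, every method must pay for them.

The main new tool is a hard instance indexed by a tree. Each node has one child for every amount that the method might spend before its next snapshot. Every way of dividing the budget then leaves some path of the tree unfinished.

Section 2 discusses earlier work. Section 3 gives the model and two algorithms, and Section 4 gives the lower bounds and two use cases. Section 5 concludes. Auxiliary lemmas and all proofs are in the appendices.

*Notation:* We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $|I|$ for the length of an interval. The vector $y_{\mathcal A}$ is $y$ with the coordinates outside $\mathcal A$ set to zero. The symbols $O$, $\Theta$ and $\asymp$ hide absolute constants only. We do not optimize constants.

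## 2. Literature Review

### 2.1. Trading Full Gradients for Sampled Gradients

Mahdavi & Jin (2013) and Zhang et al. (2013) counted full and sampled gradients separately, under the name mixed optimization. For $L$-smooth components and any $\lambda\ge\mu$, accelerated proximal point methods (Frostig et al., 2015; Lin et al., 2015) use $\sqrt{\lambda/\mu}$ full gradients and $L/\sqrt{\lambda\mu}$ samples, up to logarithms. Allen-Zhu (2017) and Carmon et al. (2022) showed how to accelerate without extra logarithms. Jin et al. (2025) improved the trade-off in a different model, where one sample gives permanent access to a whole component. Our lower bounds do not cover that model.

These methods take at least of order $\ln(1/\epsilon)$ snapshots. For fewer snapshots, the closest work is by Hannah et al. (2018). When $N\gg\kappa$, they obtain a contraction of order $\sqrt{\kappa/N}$ per pass. They also prove a lower bound of order $(\kappa/N)^2$ per pass for oblivious linear methods. These results determine the number of passes up to a constant. With $K$ fixed, however, they correspond to sample counts of order $\epsilon^{-2/K}$ and $\epsilon^{-1/(2K)}$. We show that neither exponent is the correct one.

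### 2.2. Cost-aware Sampling

Sampling in proportion to $L_i$ in SVRG is due to Xiao & Zhang (2014). The linear program of Anonymous (n.d.) keeps this rule for all workers except a cheapest one. Allocation in proportion to $1/\sqrt{c_i}$ is classical in stratified sampling (Cochran, 1977). Chen et al. (2023) and Mohri et al. (2026) studied unequal costs for stochastic gradient descent, the latter with lower bounds for Lipschitz components. Evaluating an expensive term only at outer iterations is the idea of gradient sliding (Lan & Ouyang, 2016). Our sampling rule combines these three ideas, and our lower bounds identify the workers to which each should be applied.

### 2.3. Lower Bound Techniques

We use the chain of Nesterov (2004), the flat regions and random rotations of Woodworth & Srebro (2016), and a bounded radial map as in Carmon et al. (2020). Smooth gates appear in Arjevani et al. (2023). Peng et al. (2026) use gates with two separate length scales. They build strongly convex sums whose gap shrinks by order $\kappa^2/N$ per stage, with components that need not be convex.

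Our gates also have two scales. They keep every component convex, encode arbitrary costs, and are arranged in a tree so that no constant factor is lost in $K$.

## 3. Three-zone SVRG and Convergence Results

This section fixes the model and gives one algorithm for few snapshots and one for many.

### 3.1. Setting

**Assumption 1.** Each $f_i$ is convex with an $L_i$-Lipschitz gradient, where $L_i>0$. The average $f$ is $\mu$-strongly convex, and $\kappa\ge2$. The workers are ordered so that $c_1\ge\dots\ge c_N>0$.

Convexity of each $f_i$ is also used in the proof of Lemma 2 of Anonymous (n.d.). We work with $F_i=f_i/(N\mu)$, which is $q_i$-smooth, and $F=\sum_iF_i$, which is 1-strongly convex. Let $w^\star$ be the minimizer, and define

$$\Delta(w)=F(w)-F(w^\star),\qquad D(x,w)=F(x)-F(w)-\langle\nabla F(w),x-w\rangle .$$

A method knows $d$, $\mu$ and all $L_i$ and $c_i$. A *sample* returns $F_i(w)$ and $\nabla F_i(w)$ at cost $c_i$. A *snapshot* returns $F(w)$ and $\nabla F(w)$ at no cost. Queries, stopping and the output $\hat w$ may depend measurably on the history and a random seed. Only samples are charged.

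**Definition 1.** A $(K,B,\epsilon)$-*method* takes at most $K$ snapshots, has expected cost at most $B$, and satisfies $\mathbb E\Delta(\hat w)\le\epsilon\Delta(0)$. These conditions must hold on every instance with the given parameters, in every dimension. We let $\mathrm{Cost}(K,\epsilon)$ be the infimum of such $B$.

Give worker $i$ the segment $S_i=(\sum_{j<i}q_j,\sum_{j\le i}q_j]$. Set $c(u)=c_i$ on $S_i$ and $c(u)=0$ for $u>\kappa$. The *price function* is

$$\beta(\theta)=\begin{cases}\dfrac1\theta\left[\left(\displaystyle\int_{\sqrt\theta}^1\sqrt{c(u)}\,du\right)^2+\displaystyle\int_1^\infty c(u)\,du\right],&0<\theta\le1,\\[3ex]\dfrac1\theta\displaystyle\int_\theta^\infty c(u)\,du,&\theta\ge1.\end{cases}\tag{3}$$

Since $\theta\beta(\theta)$ is nonincreasing,

$$a\beta(\theta)\le\beta(\theta/a)\qquad\text{for all }a\ge1.\tag{4}$$

### 3.2. Three-zone SVRG

For $\theta<1$, divide $(0,\kappa]$ into the zones $Z_0=(0,\sqrt\theta]$, $Z_1=(\sqrt\theta,1]$ and $Z_2=(1,\kappa]$. For $\theta\ge1$, take $Z_0=(0,\min\{\theta,\kappa\}]$, let $Z_1$ be empty, and let $Z_2$ be the rest.

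If a zone boundary cuts a segment, we split that worker into virtual workers. They hold proportional multiples of $F_i$ and have the same cost. We write $i\in Z$ when the segment of a worker lies in $Z$. The sampling rates are

$$n_i=\begin{cases}0,&i\in Z_0,\\[0.5ex] \dfrac{q_i}{\theta\sqrt{c_i}}\displaystyle\sum_{j\in Z_1}q_j\sqrt{c_j},&i\in Z_1,\\[2ex] q_i/\theta,&i\in Z_2.\end{cases}\tag{5}$$

They satisfy $\sum_ic_in_i=\beta(\theta)$.

Given an integer $T\ge\max_in_i$, let the random set $\xi$ contain each worker independently with probability $n_i/T$. With a snapshot at $x$, define

$$h(w,x)=\nabla F(x)+\sum_{i\in\xi}\frac T{n_i}\big(\nabla F_i(w)-\nabla F_i(x)\big).$$

Every evaluation uses a fresh $\xi$ and has expected cost $2\beta(\theta)/T$. Its mean is $\nabla F(w)-r(w,x)$, where

$$r(w,x)=\sum_{i\in Z_0}\big(\nabla F_i(w)-\nabla F_i(x)\big).$$

**Lemma 1 (Bias and Variance).** Let $V=\mathbb E\|h-\mathbb Eh\|^2$. Under Assumption 1,

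$$\|r\|^2\le4\theta\big(\Delta(w)+\Delta(x)\big),\qquad V\le8T\theta\big(\Delta(w)+\Delta(x)\big)\qquad\text{if }\theta<1,$$

$$\|r\|^2\le2\theta D(x,w),\qquad V\le2T\theta D(x,w)\qquad\text{if }\theta\ge1 .$$

The first algorithm uses this estimator with decreasing steps and weighted averaging, in the manner of Lacoste-Julien et al. (2012).

**Algorithm 1** Three-zone SVRG (one epoch)

1. **Inputs:** $x$, $\theta$, $T$. Take a snapshot at $x$. Set $w_0=x$ and $t_0=128T\theta$.
2. For $t=0,\dots,T-1$, set $w_{t+1}=w_t-\frac4{t+t_0}h(w_t,x)$.
3. **Return** the average $x^+$ of $w_0,\dots,w_{T-1}$ with weights proportional to $t+t_0-1$.

**Proposition 1.** Under Assumption 1, let $\theta\le1/128$ and $T\ge\max\{\kappa/\theta,\max_in_i\}$. Algorithm 1 takes one snapshot, has expected cost at most $2\beta(\theta)$, and satisfies $\mathbb E\Delta(x^+)\le264\,\theta\,\Delta(x)$.

### 3.3. Accelerated Three-zone SVRG

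With many snapshots we add momentum. We couple the iterates to the snapshot as in Allen-Zhu (2017) and Zhou et al. (2018). As in Carmon et al. (2022), we remove the bias from the momentum update. Here the next snapshot supplies the correction.

**Algorithm 2** Accelerated three-zone SVRG

1. **Inputs:** $x_1$, $\theta$, $m$, $T$. Take a snapshot at $x_1$. Set $z_1=x_1$, $A_k=k^2/(200\theta)$ and $a_k=A_{k+1}-A_k$.
2. For $k=1,\dots,m-1$:
   - Set $s_0=0$. For $t=0,\dots,T-1$, compute
   $$w_t=\frac{A_kx_k+a_k(z_k+a_ks_t)}{A_{k+1}},\qquad h_t=h(w_t,x_k),\qquad s_{t+1}=s_t-\frac{3h_t+s_t}T .$$
   - Draw $\zeta$ uniformly from $\{0,\dots,T-1\}$. Set $x_{k+1}=w_\zeta$ and take a snapshot there.
   - Let $\hat r$ be $\nabla F(x_{k+1})$ minus the average of $T$ fresh evaluations of $h(x_{k+1},x_k)$.
   - Set $\hat g=\hat r+\frac1T\sum_th_t$ and $z_{k+1}=z_k-a_k\hat g$.
3. **Return** $x_m$.

**Proposition 2.** Under Assumption 1, let $\theta\ge1$, $m\ge2$ and $T\ge2\kappa m$. Algorithm 2 takes $m$ snapshots, has expected cost at most $4m\beta(\theta)$, and satisfies $\mathbb E\Delta(x_m)\le402\,\theta\,m^{-2}\Delta(x_1)$.

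## 4. Minimum Cost over All Methods

We now show that the price function is also a lower bound. All lower bounds in this section remain valid if a snapshot returns the value and gradient of every worker separately.

### 4.1. Matching Lower Bounds

The first bound comes from the tree construction and covers strong contraction per snapshot. Let $q_{\max}=\max_iq_i$.

**Proposition 3.** There is an absolute constant $\eta\in(0,1)$ with the following property. Under Assumption 1, let $\theta\le1/16$, let $J\ge1$ be an integer with $q_{\max}\le\theta/J$, and set $b_0=\beta(4\theta)/16$. Every $(K,B,\epsilon)$-method satisfies

$$\epsilon\ \ge\ \frac1{48}\,(\eta^2\theta)^{K+\lfloor2B/(Jb_0)\rfloor}\,e^{-6B/b_0}.$$

The second bound covers weak contraction. It is a cost-weighted version of the usual direct sum of chains.

**Proposition 4.** There is an absolute constant $C_0$ with the following property. Under Assumption 1, let $\max\{1,q_{\max}\}\le\theta<\kappa$, $K\ge1$ and $0<\epsilon\le10^{-6}$. Every $(K,B,\epsilon)$-method satisfies

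$$\ln\frac1\epsilon\ \le\ \frac{C_0}{\sqrt\theta}\left(K+\frac B{\beta(\theta)}\right).$$

To combine the four propositions, define

$$\vartheta=\vartheta(K)=\big(\epsilon^{-1/(2K)}-1\big)^{-2}.$$

We have $\vartheta\asymp\epsilon^{1/K}$ for $K\le\ln(1/\epsilon)$, and $\vartheta\asymp K^2/\ln^2(1/\epsilon)$ for larger $K$.

**Theorem 1.** There is an absolute constant $C$ such that the following holds under Assumption 1, for all $K\ge1$ and $0<\epsilon\le10^{-6}$.

(a) $\mathrm{Cost}(K,\epsilon)\le K\beta(\vartheta/C)$.

(b) $\mathrm{Cost}(K,\epsilon)\ge K\beta(C\vartheta)$, provided that

$$q_{\max}\ln(e+1/\vartheta)\le\vartheta .\tag{6}$$

**Remark 1.** The bounds match up to a constant in the argument of $\beta$. Their ratio need not be bounded, because $\beta$ can fall sharply when a very expensive worker enters $Z_0$. Some size condition like (6) is necessary, since in a small network a method can buy extra snapshots cheaply.

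For unit costs, $\beta(\theta)\asymp\kappa/\theta$ whenever $\theta\le\kappa/2$. Hence, if (6) holds and $\epsilon^{1/K}$ is below an absolute constant,

$$\mathrm{Cost}(K,\epsilon)=\Theta\big(K\kappa\,\epsilon^{-1/K}\big).$$

### 4.2. Use Cases

#### 4.2.1. Stragglers

Let the stragglers have cost $c_s\ge1$ and total weight $\lambda\le1$, where the weight of worker $i$ is $q_i$. Let all other workers have cost 1. For $\theta\le1$, formula (3) gives

$$\theta\beta(\theta)\asymp\kappa+c_s\max\{\lambda-\sqrt\theta,0\}^2 .$$

Under the hypotheses of Theorem 1, this yields a threshold.

- If $\lambda\le\sqrt{\vartheta/C}$, the minimum cost is $O(K\kappa/\vartheta)$, however large $c_s$ is.
- If $\lambda\ge2\sqrt{C\vartheta}$ and (6) holds, the minimum cost is $\Theta\big(K(\kappa+c_s\lambda^2)\epsilon^{-1/K}\big)$.

In both cases, the right side of (2) has order $K(\kappa+c_s\lambda)\epsilon^{-2/K}$.

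#### 4.2.2. Identical Workers

On a shared channel with equal packets, the natural cost is the number of samples. When the smoothness constants are also equal, we can drop (6).

**Corollary 1.** There is an absolute constant $C'$ with the following property. Under Assumption 1, let $N\ge2$, let all $c_i=1$, and let all $L_i$ be equal. If $K\ge1$, $0<\epsilon\le10^{-6}$ and $\vartheta(K)\le\kappa/C'$, then

$$\mathrm{Cost}(K,\epsilon)\asymp\min_{K'\in\mathbb N,\ K'\ge K}\Big\{N(K'-K)+K'\kappa\big(\epsilon^{-1/(2K')}-1\big)^2\Big\}.$$

Up to a constant, the condition $\vartheta(K)\le\kappa/C'$ says that the snapshots alone do not suffice. Indeed, Theorem 1(a) gives zero cost once $\vartheta\ge C\kappa$.

## 5. Conclusions

We determined how far the sampling cost of SVRG-AS can be reduced in large networks when the number of snapshots is fixed. Up to a constant in its argument, the answer is the price function (3), and the rule (5) attains it. Our lower bounds use high dimension and non-quadratic functions. Small networks with unequal workers, fixed dimension, and quadratic losses remain open.

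# Appendices

## A. Useful Definitions and Lemmas

We use the following standard facts (Nesterov, 2004, Section 2.1). If $\phi$ is convex and $q$-smooth, then

$$\|\nabla\phi(x)-\nabla\phi(w)\|^2\le2q\big(\phi(x)-\phi(w)-\langle\nabla\phi(w),x-w\rangle\big).\tag{A.1}$$

Since $F$ is 1-strongly convex and $\kappa$-smooth,

$$\|w-w^\star\|^2\le2\Delta(w)\le\|\nabla F(w)\|^2\le2\kappa\Delta(w).\tag{A.2}$$

Fix a smooth nondecreasing function $\psi$ that equals 0 on $(-\infty,1/2]$ and 1 on $[3/4,\infty)$. Let $H(s)=\frac54\int_{-\infty}^s\psi$. Fix an absolute constant $M\ge2$ that bounds $|\psi'|$, $|\psi''|$, $H'$ and $H''$.

Two intervals *overlap* if their intersection has positive length. An interval of length $\ell$ overlaps at most two members of any family of disjoint intervals of length at least $\ell$.

**Definition 2 (Template).** A template consists of $C^2$ functions $\Phi_1,\dots,\Phi_N:\mathbb R^n\to\mathbb R$ with bounded gradients and the following two properties.

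- **(T1)** There are $a_i\in[0,q_i/8]$ with $\sum_ia_i\le1/8$ such that $-a_iI\preceq\nabla^2\Phi_i\preceq\frac{q_i}8I$.
- **(T2)** There are $\delta>0$ and sets $\mathcal N_i(\mathcal A)\supseteq\mathcal A$, defined for all $\mathcal A\subseteq[n]$, such that $\Phi_i(y)=\Phi_i(y_{\mathcal N_i(\mathcal A)})$ whenever $|y_k|<\delta$ for all $k\notin\mathcal A$.

Its objective is the 1-strongly convex function $\Phi(y)=\frac58\|y\|^2+\sum_i\Phi_i(y)$, with minimizer $y^\star$.

A *schedule* is a finite sequence of samples and snapshots, without query points. Its *revealed set* $\mathcal A$ starts empty. A sample of worker $i$ replaces $\mathcal A$ by $\mathcal N_i(\mathcal A)$. A snapshot replaces it by $\bigcup_i\mathcal N_i(\mathcal A)$.

**Lemma 2 (Hiding).** Take a template with $y^\star\ne0$. Suppose that every schedule with at most $K$ snapshots and cost at most $2B$ ends with

$$\sum_{k\notin\mathcal A}(y_k^\star)^2\ge\gamma\big(\Phi(0)-\Phi(y^\star)\big).$$

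Then every $(K,B,\epsilon)$-method has $\epsilon\ge\gamma/32$.

**Lemma 3 (Partition).** Let $\theta\le1/16$ and $b=\beta(4\theta)$. There are finitely many disjoint intervals $I_g\subseteq(0,\kappa]$, with lengths $\ell_g$ and weights $\omega_g>0$, such that $\sum_g\omega_g=1$ and

$$\theta\le\ell_g\le1,\qquad\theta\omega_g\le2\ell_g^2,\qquad c(u)\ge b\omega_g/2\ \text{ for }u\in I_g .$$

## B. Proofs

Symbols introduced inside a proof are local to it.

### B.1. Lemma 1

Put $\delta_i=\nabla F_i(w)-\nabla F_i(x)$. Independence gives $V\le T\sum_{i\notin Z_0}\|\delta_i\|^2/n_i$.

Let $\theta<1$ and $\Sigma=\Delta(w)+\Delta(x)$. By (A.2), $\|w-x\|^2\le4\Sigma$. We treat the zones in turn.

- Zone $Z_0$ has weight $\sqrt\theta$, so $\|r\|^2\le4\theta\Sigma$.
- In $Z_1$ we have $\|\delta_i\|^2\le4q_i^2\Sigma$ and $\sum_{i\in Z_1}q_i^2/n_i=\theta$. This zone contributes at most $4T\theta\Sigma$ to $V$.
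- In $Z_2$, (A.1) gives $\|\delta_i\|^2\le4q_i\big(D_i(w,w^\star)+D_i(x,w^\star)\big)$, where $D_i$ is defined like $D$ with $F_i$ in place of $F$. Each $D_i$ is nonnegative and $\sum_iD_i(\cdot,w^\star)=\Delta$. So this zone also contributes at most $4T\theta\Sigma$.

Now let $\theta\ge1$. Applying (A.1) to the convex $\theta$-smooth function $\sum_{i\in Z_0}F_i$ gives $\|r\|^2\le2\theta D(x,w)$. Applying it to each $F_i$ in $Z_2$ gives $\|\delta_i\|^2/n_i\le2\theta D_i(x,w)$, and we sum over $i$. ∎

### B.2. Lemma 2

*The instance.* Fix a smooth $\chi$ with $\chi(s)=s$ on $[0,1]$, $0\le\chi'\le1$, and $\chi$ constant on $[2,\infty)$. For $\Lambda\ge2\|y^\star\|$, define

$$\rho(w)=\Lambda\,\chi(\|w\|/\Lambda)\,\frac w{\|w\|},\qquad\rho(0)=0.$$

This map is the identity on the ball of radius $\Lambda$. Its values have norm at most $2\Lambda$, and its Jacobian has norm at most 1.

For $\Lambda=1$, write $\rho(w)=p(\|w\|^2)w$. Its second derivative along a unit vector has norm at most $6|p'|\,\|w\|+4|p''|\,\|w\|^3$. This is bounded, since $p=1$ near zero and $p(s)$ is proportional to $s^{-1/2}$ for $s\ge4$. By scaling, the second derivative is $O(1/\Lambda)$ in general, uniformly in $d$.

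Let $m_i=a_i+(\frac54-\sum_ja_j)q_i/\kappa$. Since $\kappa\ge2$,

$$\sum_im_i=\frac54,\qquad m_i\le\frac34q_i,\qquad m_i-a_i\ge\frac{9q_i}{8\kappa}.$$

For a $d\times n$ matrix $U$ with orthonormal columns $U_k$, set

$$F_i(w)=\frac{m_i}2\|w\|^2+\Phi_i\big(U^{\mathsf T}\rho(w)\big).$$

By the chain rule, the second derivative of the last term along a unit vector is a number in $[-a_i,q_i/8]$ plus an error $O(\sup\|\nabla\Phi_i\|/\Lambda)$. Choose $\Lambda$, independently of $d$, so that the error is at most $q_i/(8\kappa)$ for every $i$. Then

$$\frac{q_i}\kappa I\preceq\nabla^2F_i\preceq q_iI,$$

so the functions $f_i=N\mu F_i$ satisfy Assumption 1. The gradient of $F$ vanishes at $Uy^\star$. Hence $w^\star=Uy^\star$ and $\Delta(0)=\Phi(0)-\Phi(y^\star)$.

*A simulated run.* Decrease $\delta$ so that $\delta\le|y_k^\star|/2$ whenever $y_k^\star\ne0$. Draw $U$ uniformly. Run the method against a simulated oracle that keeps the revealed set $\mathcal A$ and, in place of $F_i$, uses

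$$\frac{m_i}2\|w\|^2+\Phi_i\big((U^{\mathsf T}\rho(w))_{\mathcal N_i(\mathcal A)}\big).$$

Halt the run just before its cost would exceed $2B$. It then makes at most $Q=K+2B/c_N$ queries.

At each time, the simulated history and the set $\mathcal A$ are determined by the seed and the columns revealed so far. By induction on time, conditionally on these, the other columns form a uniform orthonormal frame in the orthogonal complement. Let $w$ be the next query point or the output. For $k\notin\mathcal A$, Chebyshev's inequality gives

$$\Pr\big(|\langle U_k,\rho(w)\rangle|\ge\delta\big)\le\frac{4\Lambda^2}{\delta^2(d-n)} .$$

There are at most $n(Q+1)$ such events. For large $d$, the event $\mathcal G$ that none occurs has probability at least $3/4$.

*The true run.* The identity in (T2) holds on an open set, so it also holds for gradients. By induction, the true and simulated runs therefore agree on $\mathcal G$ up to the halting time. By Markov's inequality, the true run costs at most $2B$ with probability at least $1/2$.

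With probability at least $1/4$, both events hold. The output then satisfies $|\langle U_k,\rho(\hat w)\rangle|<\delta$ for all $k\notin\mathcal A$. There are two cases.

- If $\|\hat w\|\le\Lambda$, then $\rho(\hat w)=\hat w$, so $\|\hat w-w^\star\|^2\ge\frac14\sum_{k\notin\mathcal A}(y_k^\star)^2$.
- If $\|\hat w\|>\Lambda$, then $\|\hat w-w^\star\|\ge\|y^\star\|$, and the same inequality holds.

By (A.2), $\Delta(\hat w)\ge\gamma\Delta(0)/8$ on this event. Averaging over $U$ and the seed gives $\epsilon\ge\gamma/32$. ∎

### B.3. Lemma 3

If $c(\sqrt\theta)\ge b$, take the single interval $(0,\sqrt\theta]$ with weight 1.

Otherwise let $z(u)=c(u)/(\theta b)$, so that $z(u)<1/\theta$ for $u\ge\sqrt\theta$. Let $\phi=\min\{z,\sqrt z\}$. We first show that

$$\int_{2\sqrt\theta}^\kappa\phi\ \ge\ \frac12.\tag{B.1}$$

If $z(1)\ge1$, the integral is at least $1-2\sqrt\theta\ge1/2$. If $z(1)<1$, put $X=\int_{2\sqrt\theta}^1\sqrt z$ and $Y=\int_1^\kappa z$. The definition of $b$ gives $X^2+Y=4$, and hence $X+Y\ge2$. We have $\phi\ge\sqrt z-1/4$ everywhere and $\phi=z$ on $[1,\kappa]$. So the integral is at least $X+Y-1/4$, which proves (B.1).

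Set $u_0=\kappa$. As long as $u_{g-1}\ge\sqrt\theta$, define

$$\ell_g=\theta\max\big\{1,\sqrt{z(u_{g-1})}\big\},\qquad u_g=u_{g-1}-\ell_g,\qquad I_g=(u_g,u_{g-1}],$$

and let $\pi_g=\theta z(u_{g-1})=\ell_g\phi(u_{g-1})$. The lengths are nondecreasing and lie in $[\theta,\sqrt\theta]$. So the process ends at an index $m$ with $u_m\ge0$ and $u_{m-1}<2\sqrt\theta$.

For $g<m$, monotonicity gives $\int_{I_g}\phi\le\ell_g\phi(u_g)\le\pi_{g+1}$. By (B.1), $\Pi=\sum_g\pi_g\ge1/2$. Set $\omega_g=\pi_g/\Pi\le2\pi_g$. Then $\ell_g^2\ge\theta\pi_g\ge\theta\omega_g/2$. On $I_g$, we have $c\ge c(u_{g-1})=b\pi_g\ge b\omega_g/2$. ∎

### B.4. Proposition 1

The cost bound follows from the $T$ evaluations of $h$. Let $\alpha_t=4/(t+t_0)$, $X_t=\|w_t-w^\star\|^2$ and $\Sigma_t=\Delta(w_t)+\Delta(x)$. Conditionally on $w_t$, Lemma 1 and (A.2) give

$$\mathbb E\|h\|^2\le2\|\nabla F(w_t)\|^2+2\|r\|^2+V\le(4\kappa+8\theta+8T\theta)\Sigma_t\le16T\theta\Sigma_t .$$

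We also have

$$\langle\nabla F(w_t),w_t-w^\star\rangle\ge\Delta(w_t)+\frac{X_t}2,\qquad2\langle r,w_t-w^\star\rangle\le\frac{X_t}2+8\theta\Sigma_t .$$

Expanding the update therefore yields

$$\mathbb E[X_{t+1}\mid w_t]\le\Big(1-\frac{\alpha_t}2\Big)X_t-2\alpha_t\Delta(w_t)+\alpha_t(8\theta+16\alpha_tT\theta)\Sigma_t .$$

Our parameters ensure $8\theta+16\alpha_tT\theta\le1$. Put $s=t+t_0$, multiply by $(s-1)/\alpha_t$, and take expectations:

$$(s-1)\mathbb E\Delta(w_t)\le\frac{(s-1)(s-2)}4\mathbb EX_t-\frac{s(s-1)}4\mathbb EX_{t+1}+\big(8\theta(s-1)+64T\theta\big)\Delta(x).$$

The terms in $X_t$ telescope, and $X_0\le2\Delta(x)$. The weights $s-1$ sum to at least $T^2/2$. By convexity,

$$\mathbb E\Delta(x^+)\le\Big(\frac{t_0^2}{T^2}+8\theta+128\theta\Big)\Delta(x)\le264\,\theta\,\Delta(x).\qquad∎$$

### B.5. Proposition 2

Each outer step evaluates $h$ exactly $2T$ times, which gives the cost bound.

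Let $\Psi_k=A_k\Delta(x_k)+\frac12\|z_k-w^\star\|^2$. Fix $k$, condition on $(x_k,z_k)$, and write

$$\bar D=\mathbb ED(x_k,w_\zeta),\qquad Y=\mathbb E\|s_\zeta\|^2,\qquad r_t=r(w_t,x_k).$$

Convexity and the definitions of $D$ and $w_t$ give

$$A_{k+1}\Delta(w_t)\le A_k\Delta(x_k)-A_kD(x_k,w_t)+a_k\langle\nabla F(w_t),z_k+a_ks_t-w^\star\rangle .$$

Given $w_\zeta$, the vector $\hat r$ has mean $r_\zeta$. Hence $\mathbb E\hat g=\mathbb E\nabla F(w_\zeta)$, and Lemma 1 gives $\mathbb E\|\hat r\|^2\le4\theta\bar D$. Average the last display over $t$ and expand $\|z_{k+1}-w^\star\|^2$. This gives

$$\mathbb E\Psi_{k+1}\le\Psi_k-A_k\bar D+a_k^2X,\qquad X=\mathbb E\Big[\langle\nabla F(w_\zeta),s_\zeta\rangle+\tfrac12\|\hat g\|^2\Big].\tag{B.2}$$

Since $s_t$ is determined before $h_t$ is drawn,

$$X=\mathbb E\langle h_\zeta,s_\zeta\rangle+\mathbb E\langle r_\zeta,s_\zeta\rangle+\tfrac12\mathbb E\|\hat g\|^2 .$$

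We bound the three terms. First, sum the expansions of $\|s_{t+1}\|^2$ and use $\|3h_t+s_t\|^2\le18\|h_t\|^2+2\|s_t\|^2$:

$$\mathbb E\langle h_\zeta,s_\zeta\rangle\le-\frac Y3-\frac16\mathbb E\|s_T\|^2+\frac Y{3T}+\frac3T\mathbb E\|h_\zeta\|^2 .$$

Second, Young's inequality and Lemma 1 give

$$\mathbb E\langle r_\zeta,s_\zeta\rangle\le\frac Y{12}+3\mathbb E\|r_\zeta\|^2\le\frac Y{12}+6\theta\bar D .$$

Third, summing the recursion gives $\frac1T\sum_th_t=-\frac13\big(s_T+\frac1T\sum_{t<T}s_t\big)$. Therefore

$$\tfrac12\mathbb E\|\hat g\|^2\le\frac16\mathbb E\|s_T\|^2+\frac Y6+6\theta\bar D .$$

Lemma 1 and (A.2) also give $\mathbb E\|h_\zeta\|^2\le4\kappa\mathbb E\Delta(x_{k+1})+(4+2T)\theta\bar D$. Since $T\ge4$, the total coefficient of $Y$ is nonpositive, and

$$X\le21\theta\bar D+\frac{12\kappa}T\mathbb E\Delta(x_{k+1}).$$

Now $a_k\le3k/(200\theta)$, so $21\theta a_k^2\le A_k$ and $12a_k^2\le A_{k+1}$. Thus (B.2) gives $(1-\kappa/T)\mathbb E\Psi_{k+1}\le\Psi_k$. Since $(1-\kappa/T)^{m-1}\ge1/2$,

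$$A_m\mathbb E\Delta(x_m)\le2\Psi_1\le2(A_1+1)\Delta(x_1)\le2.01\,\Delta(x_1).$$

Dividing by $A_m=m^2/(200\theta)$ completes the proof. ∎

### B.6. Proposition 3

Set $\eta=1/(112M^3)$ and $R=K+\lfloor2B/(Jb_0)\rfloor$. Take the intervals of Lemma 3, for which $b=16b_0$.

*The tree.* The nodes are the words over $[J]$ of length at most $R+1$. The root is the empty word $\varnothing$, and $v^-$ denotes the parent of $v$.

Let $v\ne\varnothing$ have last letter $j$. Cut each $I_g$ into $j$ equal intervals, called cells. Give $v$ one coordinate $k$ for each cell, and write $k\in v$. If the cell $I_k$ comes from $I_g$, set $\ell_k=\ell_g/j$ and $\omega_k=\omega_g/j$. Thus $\sum_{k\in v}\omega_k=1$. Define

$$E_\varnothing=1,\qquad E_v=\frac{\eta^2\theta}{j^3}E_{v^-},\qquad t_k=\sqrt{\omega_kE_v},\qquad r_k=\frac{t_k}{\eta\ell_k}.$$

The gates are $G_\varnothing=1$ and $G_v(y)=\sum_{k\in v}\omega_k\psi(y_k/t_k)$. For $k\in v$, let

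$$P_k(y)=t_kr_k\,H\Big(G_{v^-}(y)-\frac{y_k}{r_k}\Big),\qquad\text{and set}\qquad\Phi_i=\sum_k\frac{|S_i\cap I_k|}{\ell_k}P_k .$$

These functions are smooth with bounded gradients, and $\sum_i\Phi_i=\sum_kP_k$.

*Property (T1).* Since $t_k^2=\omega_kE_v$, we have $\|\nabla G_v\|^2\le M^2/E_v$. The matrix $\nabla^2G_v$ is diagonal with norm at most $M/E_v$.

Let $\nu(u)=\theta\omega_g/\ell_g^2$ on $I_g$, and $\nu=0$ elsewhere. Lemma 3 gives $\nu\le2$ and $\int\nu\le1$. For $k\in v$ and $u\in I_k$,

$$\frac{t_k}{r_k\ell_k}=\eta,\qquad\frac{t_kr_k}{\ell_kE_{v^-}}=\frac{\eta\nu(u)}{j^2}.$$

For a direction $z$, let $z_v$ be its block at node $v$, with $z_\varnothing=0$. We have

$$z^{\mathsf T}\nabla^2P_kz=t_kr_k\Big[H''\cdot\big(\langle\nabla G_{v^-},z\rangle-z_k/r_k\big)^2+H'\cdot z^{\mathsf T}\nabla^2G_{v^-}z\Big].$$

Since $H''\ge0$, it follows that

$$-M^2\frac{\eta\nu(u)}{j^2}\|z_{v^-}\|^2\ \le\ \frac{z^{\mathsf T}\nabla^2P_kz}{\ell_k}\ \le\ 3M^3\frac{\eta\nu(u)}{j^2}\|z_{v^-}\|^2+2M\eta z_k^2 .$$

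Fix $u$ and sum over all $k$ with $u\in I_k$. Each node contributes at most one such $k$. Each parent has one child for each $j$, and $\sum_jj^{-2}\le2$. So the sum lies between $-2M^2\eta\nu(u)\|z\|^2$ and $14M^3\eta\|z\|^2=\|z\|^2/8$. Integrating over $u\in S_i$ proves (T1) with $a_i=\frac1{16}\int_{S_i}\nu$.

*The minimizer.* At the point with $y_k=t_k$ for all $k$, every gate equals 1 and has zero gradient. Every argument of $H$ equals $1-\eta\ell_k\ge3/4$. Hence $\partial_k\Phi=\frac54t_k-\frac54t_k=0$, and $y_k^\star=t_k$.

At $y=0$, only the children of the root contribute to the gradient. By strong convexity,

$$\Phi(0)-\Phi(y^\star)\le\frac12\|\nabla\Phi(0)\|^2=\frac{25}{32}\eta^2\theta\sum_{j\le J}j^{-3}\le\eta^2\theta .\tag{B.3}$$

*Property (T2).* Let $W_v(\mathcal A)=\sum_{k\in v\cap\mathcal A}\omega_k$. Call a node *open* if it is the root or if $W_v(\mathcal A)>1/4$. Define

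$$\mathcal N_i(\mathcal A)=\mathcal A\cup\{k:\ k\in v,\ v^-\text{ is open},\ I_k\text{ overlaps }S_i\}.$$

Take $\delta=\min_kt_k/2$, which is at most $r_k/4$ for every $k$. Suppose that $|y_k|<\delta$ outside $\mathcal A$, and let $y'=y_{\mathcal N_i(\mathcal A)}$. Coordinates outside $\mathcal A$ do not contribute to any gate at $y$ or $y'$. So $G_v(y)=G_v(y')\le W_v(\mathcal A)$ for $v\ne\varnothing$.

Consider a term $P_k$ that occurs in $\Phi_i$. If $k\in\mathcal N_i(\mathcal A)$, then $P_k(y)=P_k(y')$. Otherwise $k\notin\mathcal A$ and the parent node is not open. The argument of $H$ is then at most $1/4+1/4$ at both points, so both values are zero. This proves (T2).

*The price of opening a node.* Let $v$ have last letter $j$. Its cells have length at least $\theta/J\ge q_{\max}$. A sample of worker $i$ therefore reveals at most two coordinates of $v$. By Lemma 3, each has $\omega_k\le2c_i/(bj)$. Hence

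$$\text{a sample of worker }i\text{ increases }W_v\text{ by at most }\frac{c_i}{4b_0j}.\tag{B.4}$$

*An unfinished path.* Take a schedule with at most $K$ snapshots and cost at most $2B$. Reading it in order, call a query a *separator* in either of two cases:

- it is a snapshot;
- it is a sample that brings the spending since the previous separator (or the start) above $Jb_0$.

There are $R'\le R$ separators. They divide the other queries into $R'+1$ possibly empty phases. Phase $p$ contains only samples and has cost $s_p\le Jb_0$. Define

$$j_p=\max\{1,\lceil s_p/b_0\rceil\}\in[J],\qquad v_p=(j_1,\dots,j_p).$$

We claim that $v_p$ is not open at the end of phase $p$. No coordinate of $v_p$ is revealed when that phase starts. This is clear for $p=1$. For $p>1$, the induction hypothesis says that $v_{p-1}$ was not open just before the preceding separator, and so it was not open at any earlier time. Thus neither that separator nor any earlier query reveals a coordinate of $v_p$. By (B.4), phase $p$ then ends with $W_{v_p}\le s_p/(4b_0j_p)\le1/4$, as claimed.

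Apply the claim to the last phase. Since $j_p\le1+s_p/b_0\le e^{s_p/b_0}$ and $\sum_ps_p\le2B$,

$$\sum_{k\notin\mathcal A}(y_k^\star)^2\ge\frac34E_{v_{R'+1}}=\frac34(\eta^2\theta)^{R'+1}\prod_pj_p^{-3}\ge\frac34(\eta^2\theta)^{R+1}e^{-6B/b_0}.$$

By (B.3), Lemma 2 applies with $\gamma=\frac34(\eta^2\theta)^Re^{-6B/b_0}$. This proves the proposition. ∎

### B.7. Proposition 4

*One chain.* Let $s=\sqrt{32M/\theta}$, $\sigma=e^{-s}$ and $k_0=K+\lfloor8B/\beta(\theta)\rfloor$. Choose $n>k_0$ with $\sigma^{2(n-k_0)}\le1/2$. Put $h_k=\sigma^{k-1}-\sigma^k$ and $b_k=\sum_{l=k}^n\sigma^l$. With the convention $y_0=1$, define

$$P(y)=\sum_{k=1}^nb_kh_k\,H\Big(\frac{y_{k-1}-y_k}{h_k}\Big),\qquad y\in\mathbb R^n .$$

This function is convex and nonnegative, and its gradient is bounded. Since $b_k/h_k\le\sigma/(1-\sigma)^2\le s^{-2}$, its Hessian has norm at most $4M/s^2=\theta/8$.

At $y_k=\sigma^k$, every argument of $H$ equals 1. There $\partial_kP=-\frac54(b_k-b_{k+1})=-\frac54\sigma^k$, where $b_{n+1}=0$. So this point minimizes $\frac58\|y\|^2+P(y)$. The initial gap is at most $P(0)\le\frac54\sigma/(1-\sigma)$.

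*The template.* For $1\le g\le\lfloor\kappa/\theta\rfloor$, let $I_g=((g-1)\theta,g\theta]$ and $\pi_g=c(g\theta)$. Monotonicity of $c$ gives $\Pi=\sum_g\pi_g\ge\beta(\theta)$. Set $\omega_g=\pi_g/\Pi$, introduce a block $y^{(g)}\in\mathbb R^n$ for each $g$, and define

$$\Phi_i(y)=\sum_g\frac{|S_i\cap I_g|}\theta\,\omega_gP\big(y^{(g)}/\sqrt{\omega_g}\big).$$

Property (T1) holds with $a_i=0$. The minimizer has entries $\sqrt{\omega_g}\sigma^k$, and the initial gap is again at most $\frac54\sigma/(1-\sigma)$.

Let $p_g$ be the largest index of block $g$ in $\mathcal A$, or zero if there is none. Form $\mathcal N_i(\mathcal A)$ by adding all indices up to $\min\{p_g+1,n\}$ in each block whose interval overlaps $S_i$. In such a block, the terms with $k\le p_g+1$ involve only retained coordinates. The terms with $k\ge p_g+2$ involve only coordinates outside $\mathcal A$. They vanish before and after truncation if $\delta=\frac14\min_{g,k}\sqrt{\omega_g}h_k$. This proves (T2).

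*Schedules.* Take a schedule with at most $K$ snapshots and cost at most $2B$. Let $\nu_g$ count its samples whose segments overlap $I_g$. Each such sample costs at least $\pi_g$, and each segment overlaps at most two intervals. So $\sum_g\omega_g\nu_g\le4B/\beta(\theta)$.

By Markov's inequality, the blocks with $\nu_g\le8B/\beta(\theta)$ have total weight at least $1/2$. In those blocks, no index above $k_0$ is revealed. The unrevealed part of $y^\star$ therefore has squared norm at least

$$\frac12\sum_{k=k_0+1}^n\sigma^{2k}\ge\frac{\sigma^{2k_0+2}}{4(1-\sigma^2)} .$$

Lemma 2 applies with $\gamma=\sigma^{2k_0+1}/10$. Since $\epsilon\le10^{-6}$, we get $\sqrt\epsilon\ge320\epsilon\ge e^{-s(2k_0+1)}$. Finally, $2k_0+1\le16(K+B/\beta(\theta))$, so the claim holds with $C_0=32\sqrt{32M}$. ∎

### B.8. Theorem 1

The definition of $\vartheta$ gives

$$\tfrac14\min\{1,\vartheta\}\le\epsilon^{1/K}\le\vartheta,\qquad\ln(1/\epsilon)=2K\ln(1+\vartheta^{-1/2}).\tag{B.5}$$

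*Part (a).* If $\vartheta\le10^5$, run Algorithm 1 for $K$ epochs with $\theta=\epsilon^{1/K}/264$. By Proposition 1, it reaches accuracy $\epsilon$ at cost at most $2K\beta(\theta)$. By (B.5), $\theta$ is at least an absolute constant times $\vartheta$.

If $\vartheta>10^5$, let $n=\lceil\ln(1/\epsilon)\rceil$. By (B.5), $n\le4K/\sqrt\vartheta$, so $m=\lfloor K/n\rfloor\ge\sqrt\vartheta/8$. Run Algorithm 2 a total of $n$ times with $\theta=\vartheta/10^5$, starting each run from the previous output. By Proposition 2, each run contracts the expected error by at most $402\cdot64/10^5<1/e$. The runs take at most $K$ snapshots and cost at most $4K\beta(\theta)$.

In both cases, (4) gives the claim.

*Part (b).* Let $C_1=49e^8\eta^{-6}$ and $\vartheta_0=1/(16C_1)$.

Suppose first that $\vartheta\le\vartheta_0$. Take $\theta=C_1\vartheta\le1/16$ and $J=\lceil\ln(1/\theta)\rceil$. Then $J\le\ln(1/\vartheta)$, so (6) gives $q_{\max}\le\theta/J$. Assume that a $(K,Kb_0,\epsilon)$-method exists. Since $\theta^{1/J}\ge1/e$, Proposition 3 gives

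$$\epsilon\ge\frac1{48}(\eta^2\theta)^{K+2K/J}e^{-6K}\ge\frac1{48}(\eta^6e^{-8}\theta)^K=\frac{(49\vartheta)^K}{48}>\vartheta^K .$$

This contradicts (B.5). By (4), $\mathrm{Cost}(K,\epsilon)\ge K\beta(4\theta)/16\ge K\beta(64C_1\vartheta)$.

Now suppose that $\vartheta>\vartheta_0$. Take $\theta=C_2\vartheta$, where

$$C_2=\max\big\{1/\vartheta_0,\ C_0^2(1+\vartheta_0^{-1/2})^2\big\}.$$

If $\theta\ge\kappa$, then $\beta(\theta)=0$ and there is nothing to prove. Otherwise $\max\{1,q_{\max}\}\le\theta<\kappa$ by (6). Assume that a $(K,K\beta(\theta),\epsilon)$-method exists. Proposition 4 gives

$$\ln\frac1\epsilon\le\frac{2K\vartheta^{-1/2}}{1+\vartheta_0^{-1/2}}<\frac{2K\vartheta^{-1/2}}{1+\vartheta^{-1/2}}\le2K\ln(1+\vartheta^{-1/2}),$$

which again contradicts (B.5). Hence $\mathrm{Cost}(K,\epsilon)\ge K\beta(C_2\vartheta)$.

Since $\beta$ is nonincreasing, the largest of the constants above serves as $C$. ∎

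### B.9. Corollary 1

Here $q_{\max}=\kappa/N$ and $\beta(\theta)\le\kappa/\theta$. Also $\beta(\theta)\ge\kappa/(2\theta)$ for $\theta\le\kappa/2$.

For the upper bound, buy $K'-K$ extra snapshots at $N$ samples each and apply Theorem 1(a) with $K'$.

For the lower bound, take a $(K,B,\epsilon)$-method. We may assume $B>0$. Set

$$K'=K+\lfloor512B/N\rfloor,\qquad\theta=K'\kappa/B .$$

Then $N(K'-K)\le512B$. Since $K\ge1$, we have $K'\ge512B/N$, and so $\theta\ge q_{\max}$. It remains to prove $K'\kappa/\vartheta(K')=O(B)$. This holds whenever $\theta=O(\vartheta(K'))$.

Suppose that $\theta\le1/16$, and take $J=\lfloor\theta/q_{\max}\rfloor$. Then $b_0\ge\kappa/(128\theta)$, $Jb_0\ge N/256$ and $B/b_0\le128K'$. Proposition 3 gives $\epsilon\ge\frac1{48}(\eta^2e^{-768}\theta)^{K'}$. Since $\vartheta(K')\ge\epsilon^{1/K'}$, we obtain $\theta=O(\vartheta(K'))$.

Suppose instead that $\theta>1/16$, and take $\theta'=\min\{16\theta,\kappa/2\}$. Then $\max\{1,q_{\max}\}\le\theta'<\kappa$ and $B/\beta(\theta')\le32K'$. Proposition 4 gives $\ln(1/\epsilon)\le C_3K'/\sqrt{\theta'}$ with $C_3=33C_0$. For every $k\ge K'/2$, it follows that

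$$\vartheta(k)^{-1/2}\le e^{C_3/\sqrt{\theta'}}-1\le e^{C_3}/\sqrt{\theta'}.\tag{B.6}$$

If $\theta'=16\theta$, then (B.6) gives $\theta=O(\vartheta(K'))$.

If $\theta'=\kappa/2$, take $C'=3e^{2C_3}$. The hypothesis $\vartheta(K)\le\kappa/C'$ and (B.6) then force $K<K'/2$. Hence $K'\le2(K'-K)\le1024B/N$. Applying (B.6) with $k=K'$ gives $K'\kappa/\vartheta(K')\le2e^{2C_3}K'=O(B)$. ∎
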